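# Approximate Decoding of Free Fields on Minor-Free Graphs in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel decoder reveals several coordinates per step and draws each from its own conditional law. For data that are Markov on a graph and dependent along its paths, Tsui, Gu and Liu showed that exact decoding takes as many steps as the graph's treedepth, which is of order $\sqrt N$ for an image of $N$ pixels. We ask what replaces treedepth once a small error is allowed. For Gaussian free fields, the answer is the order of the largest clique minor, up to a polynomial and logarithmic factors. Given exact conditionals, every free field on a graph without a $K_h$ minor can be decoded to total Kullback–Leibler error $\varepsilon$ in $\mathrm{poly}(h,\log(N/\varepsilon))$ steps. The conductances are arbitrary, and no decay of correlations is assumed. The schedule is computed before decoding from pairwise conditional correlations. The result extends to non-Gaussian fields whose Hessian is comparable to that of a free field, with polynomial dependence on the ratio. Conversely, a $K_h$ minor supports a free field that needs $\Omega(\sqrt h)$ steps at error one, and the homogeneous free field in three dimensions needs $N^{1/4-o(1)}$. The exponents in the general upper bound are large, so the result is asymptotic.

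## 1 Introduction

Autoregression reveals one coordinate per step and samples exactly. Masked decoders save steps by revealing many coordinates together, and lose the dependence among them. Tsui, Gu and Liu (2026) place both on a lattice of corruption levels and determine when nothing is lost. For Markov data with dependence along paths, the fewest such steps equal the treedepth of the graph. By this measure a sequence takes logarithmically many steps and an image polynomially many.

A decoder does not need zero error, so the useful schedules may lie far below the treedepth. In that range, Tsui et al. rank schedules by a pairwise kernel, which bounds the error from below. This leaves open whether an accurate short schedule exists, and whether the kernel can find it. The guarantees we know assume a chain or forest, small total dependence, or correlations that decay exponentially. The basic continuous model of an image, the two-dimensional free field with its $1/|k|^2$ spectrum, has none of these properties. If its couplings vary from place to place, as they do across object boundaries, even the distance between pixels says little about their dependence.

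We show that every such field has an accurate schedule of polylogarithmic length. The reason is that the decoder can create the decay of correlations that the data lack. Making two halves of an image exactly independent takes a whole line of pixels. Making most correlations smaller than $N^{-100}$ takes only polylogarithmically many well-chosen pixels, whatever the couplings.

Our contributions are:

- We decode every free field on a $K_h$-minor-free graph to error $\varepsilon$ in $\mathrm{poly}(h,\log(N/\varepsilon))$ steps, with a schedule built from the pairwise kernel. The theorem also covers fields with comparable Hessian (Theorem 1).
- We prove an exponential pinning theorem for free fields on these graphs. Revealing $\mathrm{poly}(h,L,\log N)$ coordinates brings at least half of each coordinate's correlations below $e^{-L}$ (Theorem 2).
- We show that clique minors are the obstruction. All free fields on a family of graphs decode to constant error in polylogarithmically many steps exactly when its clique minors have polylogarithmic order (Corollary 1). For homogeneous free fields, the change from polylogarithmic to polynomial occurs between dimensions two and three (Theorem 4).

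Appendix A covers earlier work and the origins of the tools. Appendices B to E contain the proofs.

## 2 Decoding Schedules for Free Fields

Let $G$ be a graph on a set $V$ of $N\ge2$ coordinates, and let $X\sim\mu$ take values in $\mathbb R^V$. We use the lattice paths on which each coordinate is either masked or clean. A *schedule* is an ordered partition $(S_1,\dots,S_T)$ of $V$. Before step $t$ the masked set is $W_t=S_t\cup\dots\cup S_T$. The step draws the coordinates of $S_t$ independently from their exact conditionals given the revealed values. For the output law $\tilde\mu$, the chain rule gives

$$
D_{\mathrm{KL}}(\mu\,\|\,\tilde\mu)=\sum_{t=1}^T\mathbb E\,\mathrm{TC}\big(X_{S_t}\mid X_{V\setminus W_t}\big).\tag{1}
$$

Here the total correlation $\mathrm{TC}$ is the divergence of a joint law from the product of its marginals. We call (1) the *cost*, and write $T_\varepsilon(\mu)$ for the fewest steps of a schedule of cost at most $\varepsilon$. The cost is a total over all coordinates. Unmarked logarithms are natural, and $c,C$ denote positive absolute constants.

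**Definition 1 (Network).** A *network* on $G$ is a symmetric positive definite matrix $Q$ whose off-diagonal entries $Q_{ab}=-c_{ab}$ are nonpositive and vanish off the edges of $G$. Its *free field* is $\mathcal N(0,Q^{-1})$, and its *energy* is $\mathcal E(f)=f^\top Qf$.

**Definition 2 (Elliptic field).** Let $\lambda\ge1$. A law $\mu\propto e^{-H}$ with $H$ smooth is *$\lambda$-elliptic over $Q$* if there is a symmetric matrix $P$, with $P_{aa}=Q_{aa}$ and $|P_{ab}|=c_{ab}$ for $a\ne b$, such that everywhere

$$
P\preceq\nabla^2H\preceq\lambda P,\qquad|\partial_a\partial_bH|\le\lambda c_{ab}\quad(a\ne b).
$$

The case $\lambda=1$ contains the free fields and all walk-summable Gaussian models (Malioutov et al., 2006). Larger $\lambda$ admits convex gradient models $H=\sum_{ab}\Psi_{ab}(x_a-x_b)+\sum_a\Psi_a(x_a)$ with $c_{ab}\le\Psi_{ab}''\le\lambda c_{ab}$ and $0<m_a\le\Psi_a''\le\lambda m_a$. The ratio $\lambda$ restricts each potential separately. The weights of different edges may differ by any factor.

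For $D\subseteq V$, the matrix $\Sigma^D=(Q_{DD})^{-1}$ is the covariance of the free field when $D$ is masked. We define the *kernel* by

$$
\rho_D(x,y)=\frac{\Sigma^D_{xy}}{\sqrt{\Sigma^D_{xx}\Sigma^D_{yy}}},
$$

and set it to zero if $x$ or $y$ lies outside $D$. For a free field, the mutual-information kernel of Tsui et al. equals $-\frac12\log(1-\rho_D^2)$.

**Theorem 1 (Decoding without a clique minor).** *Let $Q$ be a network on a graph with $N$ vertices and no $K_h$ minor. Let $\lambda\ge1$ and $0<\varepsilon\le1$. There is one schedule with at most*

$$
C\,h^{52}\,\lambda^6\,\log^{57}(\lambda N/\varepsilon)
$$

*steps whose cost is at most $\varepsilon$ for every law that is $\lambda$-elliptic over $Q$. Given $h,\lambda,\varepsilon$, a randomised procedure finds it from an expected $\mathrm{poly}(N)$ evaluations of the kernel of $Q$.*

Planar graphs have no $K_5$ minor, so their bound is polylogarithmic in $N/\varepsilon$ for fixed $\lambda$. The bound does not involve the degrees, the correlation length or the condition number of $Q$. We have not optimised the exponents.

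## 3 The Kernel as a Distance

We measure distance by the data, through $d_D=-\log\rho_D\in[0,\infty]$.

**Lemma 1 (Kernel distance).** *For every network:*

1. *If $D\subseteq W$, then $0\le\rho_D\le\rho_W$.*
2. *$\rho_D(x,y)\ge\rho_D(x,v)\rho_D(v,y)$, so $d_D$ satisfies the triangle inequality.*
3. *If $x,y\in D\subseteq W$, then $\rho_W(x,y)\le\rho_D(x,y)+\sum_{z\in W\setminus D}\rho_W(x,z)\rho_W(z,y)$.*

Revealing coordinates therefore only increases distances. Large pairwise distances bound the whole cost of a step from above, also for non-Gaussian fields.

**Lemma 2 (Separated steps).** *Let $\mu$ be $\lambda$-elliptic over $Q$. Suppose the distinct members of $S\subseteq W$ are at $d_W$-distance at least $\Delta$, and $\delta=2\lambda e^{-\Delta/\sqrt\lambda}\le1/(2N)$. Then, for all revealed values,*

$$
\mathrm{TC}(X_S\mid X_{V\setminus W})\le\delta^2N^2|S|.
$$

It remains to find large sets separated at distance of order $\log N$. At the fully masked state, such a set may have only one member.

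## 4 Screening by a Few Coordinates

**Theorem 2 (Exponential pinning).** *Let $Q$ be a network on a graph with $N$ vertices and no $K_h$ minor. For every $A\subseteq D\subseteq V$ and $L\ge1$, there is $Z\subseteq D$ with*

$$
|Z|\le C\,h^{52}L^{12}\log^7N
$$

*such that each $x\in A$ has $\rho_{D\setminus Z}(x,y)\ge e^{-L}$ for at most $|A|/2$ vertices $y\in A$.*

Fix $D$ and drop it from the notation. Revealing $v$ multiplies the covariance $\Sigma_{xy}>0$ by $1-b_{xy}(v)$, where

$$
b_{xy}(v)=\frac{\rho(x,v)\rho(v,y)}{\rho(x,y)}\in[0,1].
$$

We call $b_{xy}(v)$ the *share* of $v$ in the pair $(x,y)$. We seek one vertex with a large share in many pairs.

### 4.1 A flow for each pair

Assume that $D$ is connected by edges of positive conductance, and restrict $Q$ and $\mathcal E$ to $D$. For $x,y\in D$, possibly equal, put

$$
u_a=\sqrt{\frac{\Sigma_{ax}\Sigma_{ay}}{\Sigma_{xy}}},\qquad\varphi_a=\frac12\log\frac{\Sigma_{ax}}{\Sigma_{ay}}.
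$$

Then $u_v^2/\Sigma_{vv}=b_{xy}(v)$ and $\varphi_x-\varphi_y=d(x,y)$. For an edge $e=ab$, write $|\nabla_ef|=|f_a-f_b|$ and $t_e=|\nabla_e\varphi|$. We add a ground vertex $\partial$, at which all functions vanish.

**Lemma 3 (The flow of a pair).** *We have $Qu\ge0$ and $\mathcal E(u)\le1+d(x,y)/2$, and every $g$ satisfies*

$$
\mathcal E(g)\ge2\sum_{e=ab}c_e(\cosh t_e-1)|g_ag_b|.\tag{2}
$$

*There is a random simple path $\gamma$ that steps from $\partial$ to $x$ and then runs in $D$ to $y$, with the following property. Put $J_e=\Pr(e\in\gamma)$. The edges with $J_e>0$ carry weights $w_e>0$ of total $2d(x,y)+2$ such that every $f$ satisfies*

$$
\sum_e\frac{J_e^2|\nabla_ef|^2}{w_e}\le\mathcal E(uf).\tag{3}
$$

We call $\gamma$ the *flow line* of the pair.

### 4.2 Where flow lines cross

The next lemma is the central step. If two families of paths of low energy cross often, then some crossing point has small effective resistance to the ground. We spread a current from that point by switching between the two families at doubling scales.

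**Lemma 4 (Crossing).** *Let $\gamma^1,\gamma^2$ be independent random simple paths from $\partial$ in a finite graph, with edge probabilities $J^i_e$. Suppose positive weights $w^i_e$ on $\{J^i_e>0\}$ and a seminorm satisfy*

$$
\sum_ew^i_e\le\Lambda,\qquad\sum_e\frac{(J^i_e)^2|\nabla_ef|^2}{w^i_e}\le\|f\|^2\qquad(i=1,2).
$$

*Let $\Omega$ be a set of pairs of paths of probability at least $p>0$, and let $m\ge0$ be an integer. Suppose each pair in $\Omega$ has a designated common vertex, and its $i$th path uses only edges with $J^i_e\ge2^{-m}$. Then some designated vertex $v$ satisfies*

$$
|f(v)|\le\frac{4(m+2)\sqrt\Lambda}{p}\,\|f\|\qquad\text{for all }f\text{ with }f(\partial)=0.
$$

**Lemma 5 (A vertex shared by two pairs).** *Take two pairs, each at distance at most $L$, whose independent flow lines meet in $D$ with probability at least $p$. Put*

$$
\Lambda=2L+2,\qquad m=\lceil\log_2(8N^2/p)\rceil,\qquad\eta=\frac{p^2}{72(m+2)\Lambda^{3/2}}.
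$$

*Then some vertex has share at least $\eta^2$ in both pairs.*

These lemmas hold on every graph. The excluded minor enters only in the next one, where it forces flow lines to meet.

**Lemma 6 (A vertex shared by many pairs).** *Suppose $G$ has no $K_h$ minor. Let $D\subseteq V$, and let $B\subseteq D$ be nonempty with $d_D$-diameter at most $L$. Put $p=1/(4h^4)$ and $\alpha(L)=p\eta^6/\Lambda^2$, with $\eta,\Lambda$ as in Lemma 5. Then some $v\in D$ satisfies*

$$
\frac1{|B|^2}\sum_{x,y\in B}b_{xy}(v)\ge\alpha(L).
$$

Theorem 2 follows by revealing such vertices greedily (Appendix C). The schedule of Theorem 1 is then a nested dissection in the kernel distance. It reveals the few vertices of Theorem 2, splits the masked coordinates into distant groups of at most half the size, and treats the groups in parallel (Appendix D).

## 5 Fields That Need Many Steps

**Theorem 3 (Clique minors force steps).** *If $G$ has a $K_h$ minor and $0<\varepsilon\le1$, then some free field on $G$ has $T_\varepsilon>\frac1{23}\min\{h,\sqrt{h/\varepsilon}\}$.*

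Let $\mathrm{had}(G)$, the Hadwiger number, be the largest order of a clique minor of $G$. Theorems 1 and 3 combine as follows.

**Corollary 1 (The Hadwiger number replaces treedepth).** *For every graph $G$ on $N\ge2$ vertices, with the maximum taken over its free fields,*

$$
c\sqrt{\mathrm{had}(G)}\;\le\;\max_\mu T_1(\mu)\;\le\;C\,\mathrm{had}(G)^{52}\log^{57}N.
$$

The fields in Theorem 3 have extreme conductances. In three dimensions, equal conductances already force polynomially many steps.

**Theorem 4 (Two and three dimensions).** *Let $n\ge4$ be a power of two. Let $\Pi$ be the transition matrix of lazy simple random walk on the torus of side $n$, which has $N$ vertices. Let $\mu$ be the free field of $Q=I-(1-n^{-2})\Pi$.*

1. *In dimension two, $T_\varepsilon(\mu)\le C\log^2N\log^2(N/\varepsilon)$ for $0<\varepsilon\le1$, while $T_0(\mu)>\sqrt N$. A uniformly random order, cut into $T$ steps of any fixed widths, has expected cost at least $c(N/T-1)$.*
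2. *In dimension three, $T_1(\mu)\ge cN^{1/4}/\log^{3/2}N$.*

For a Gaussian law, the total correlation of a step depends only on the sets involved. A deterministic rule that chooses its sets from the revealed values therefore pays an average of the costs of fixed schedules. Hence the lower bounds on $T_\varepsilon$ also bound the maximum number of steps of such rules.

## 6 Conclusion

For free fields, exact and approximate decoding depend on different features of the graph. Exact decoding needs separators and takes treedepth many steps. Approximate decoding can use screening, and its worst case over conductances is set by the largest clique minor, up to a polynomial and logarithmic factors. On this coarse scale, planar fields behave like sequences, and three-dimensional fields do not.

The results have limits. They assume continuous values and exact conditionals, and make no claim about discrete tokens or non-convex energies. The construction needs the kernel of $Q$ at many lattice states, which is more than one curve of dependence against distance. Its exponents are too large to predict step counts at practical image sizes, and the optimal exponents remain open.

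## References

- V. Bansal, C. Cho, S. Kumar, S. Sanghavi, P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.
- H. Ben-Hamu, I. Gat, D. Severo, N. Nolte, B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. 2025.
- V. Besnier, M. Chen, D. Hurych, E. Valle, M. Cord. Halton scheduler for masked generative image transformer. ICLR, 2025.
- P. Biswal, J. R. Lee, S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. J. ACM, 2010.
- S. Blachère, S. Brofferio. Internal diffusion limited aggregation on discrete groups having exponential growth. Probab. Theory Related Fields, 2007.
- E. Bolthausen, Y. Velenik. Critical behavior of the massless free field at the depinning transition. Comm. Math. Phys., 2001.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
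- S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.
- B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. J. Stat. Phys., 1994.
- R. Kawata, S. Hayakawa, T. Suzuki. Counterfactual probing for parallel unmasking with hidden forest structure. arXiv:2609.37841, 2026.
- M. Keller, Y. Pinchover, F. Pogorzelski. Optimal Hardy inequalities for Schrödinger operators on graphs. Comm. Math. Phys., 2018.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
- G. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge, 2010.
- J. R. Lee. Separators in region intersection graphs. arXiv:1608.01612, 2016.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.
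- D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. JMLR, 2006.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205, 2017.
- F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.
- T. Y. Tsui, J. Gu, L. Liu. The lattice of transition laws. arXiv:2610.11216, 2026.
- C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

## A Related Work

### A.1 The number of decoding steps

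Identity (1) appears in Ben-Hamu et al. (2025), who also treat adaptive rules, and in Chen et al. (2025) and Lavenant and Zanella (2025). The latter two optimise step widths under random positions. Tsui et al. (2026) extend the identity to the corruption lattice and prove the treedepth theorem from which we start.

Short schedules are known for finite-order chains (Bansal et al., 2026; Wen et al., 2026), forests (Kawata et al., 2026), and stationary sequences with exponential conditional mixing (Sheriff, 2026). Wen et al. study the adaptive version of $T_\varepsilon$, and their square-root bound for one-hot blocks is a discrete relative of the block construction in Theorem 3. Theorem 1 allows polynomial treewidth and assumes no mixing. The two-dimensional schedule in Theorem 4 resembles the evenly covering orders used in practice (Besnier et al., 2025).

### A.2 Screening and pinning

The closest screening result we know is by Schäfer et al. (2017). They prove exponential decay of conditional correlations in a coarse-to-fine order for elliptic Green's functions. Their constants depend on the norms of the operator and its inverse and on the regularity of the points. For point evaluations, their smoothness condition excludes the planar Laplacian. Exponential decay under pinning is also classical for the homogeneous free field (Bolthausen and Velenik, 2001). Theorem 2 is uniform over all conductances and all graphs without a $K_h$ minor. The general pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) needs no geometry, but its decay is only polynomial in the number of revealed coordinates.

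Several tools are borrowed. The distance $d_D$ is a symmetrised Green metric (Blachère and Brofferio, 2007), and Lemma 1(3) is a Gaussian Simon–Lieb inequality. Inequality (2) is the geometric-mean construction of Hardy weights (Keller et al., 2018). Biswal et al. (2010) and Lee (2016) use excluded minors to force flows to cross. Bounding resistance by random paths is standard (Lyons and Peres, 2016), as are ball growing (Leighton and Rao, 1999) and the loop expansion of determinants (Lawler and Limic, 2010). Lemma 2 combines the Helffer–Sjöstrand representation with Agmon's exponential weights.

## B The Kernel

**Proof of Lemma 1.** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $U=Q^{-1}\mathbf 1$ is positive. Consider the chain that jumps from $a$ to $b$ with probability $c_{ab}U_b/(Q_{aa}U_a)$ and dies with the remaining probability $1/(Q_{aa}U_a)$. If it is also killed on leaving $D$, its Green's function is $\Sigma^D_{xy}Q_{yy}U_y/U_x$. Its probability of reaching $y$ from $x$ is therefore

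$$
\pi_D(x,y)=\frac{\Sigma^D_{xy}U_y}{\Sigma^D_{yy}U_x},\qquad\text{so that}\qquad\rho_D(x,y)^2=\pi_D(x,y)\,\pi_D(y,x).\tag{4}
$$

Hitting probabilities increase with $D$, which gives the first claim. The strong Markov property gives $\pi_D(x,y)\ge\pi_D(x,v)\pi_D(v,y)$, which gives the second.

For the third, split the chain in $W$ at its first exit from $D$. It exits at $z$ with probability at most $\pi_W(x,z)$, so

$$
\Sigma^W_{xy}\le\Sigma^D_{xy}+\sum_{z\in W\setminus D}\Sigma^W_{xz}\Sigma^W_{zy}/\Sigma^W_{zz}.
$$

Divide by $(\Sigma^W_{xx}\Sigma^W_{yy})^{1/2}$ and use $\Sigma^D_{aa}\le\Sigma^W_{aa}$. ∎

**Proof of Lemma 3.** Expanding both sides shows that any functions $U,f$ satisfy

$$
\mathcal E(Uf)=\sum_{e=ab}c_eU_aU_b|\nabla_ef|^2+\sum_aU_a(QU)_af_a^2.\tag{5}
$$

Put $k_{ab}=c_{ab}u_au_b$. The columns of $\Sigma$ at $x$ and $y$ are $\sqrt{\Sigma_{xy}}\,ue^{\varphi}$ and $\sqrt{\Sigma_{xy}}\,ue^{-\varphi}$. Apply $Q$ to one column, multiply pointwise by the other, and divide by $\Sigma_{xy}$. This gives

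$$
Q_{aa}u_a^2-\sum_bk_{ab}e^{\varphi_b-\varphi_a}=\mathbf 1_{a=x},\qquad Q_{aa}u_a^2-\sum_bk_{ab}e^{\varphi_a-\varphi_b}=\mathbf 1_{a=y}.
$$

Their difference says that $2k_{ab}\sinh(\varphi_a-\varphi_b)$ is a unit flow from $x$ to $y$, or the zero flow if $x=y$. It runs towards smaller $\varphi$, so it is acyclic and is a convex combination of simple paths. Draw one of these paths and prefix the edge $\partial x$. For the edges within $D$,

$$
J_e=2k_e\sinh t_e,\qquad\sum_eJ_et_e=\varphi_x-\varphi_y=d(x,y).
$$

The average of the two identities is

$$
u_a(Qu)_a=\sum_bk_{ab}(\cosh t_{ab}-1)+\tfrac12(\mathbf 1_{a=x}+\mathbf 1_{a=y})\ge0.
$$

Summing over $a$ gives $\mathcal E(u)=1+\sum_eJ_e\tanh(t_e/2)\le1+d(x,y)/2$. Substituting into (5) gives

$$
\mathcal E(uf)=\sum_{e=ab}k_e\Big[|\nabla_ef|^2+(\cosh t_e-1)(f_a^2+f_b^2)\Big]+\tfrac12(f_x^2+f_y^2).
$$

Taking $f=g/u$ and using $f_a^2+f_b^2\ge2|f_af_b|$ proves (2).

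Using $f_a^2+f_b^2\ge|\nabla_ef|^2/2$ instead, the coefficient of $|\nabla_ef|^2$ on an edge with $t_e>0$ is at least

$$
\frac{k_e(1+\cosh t_e)}2=\frac{J_e}{4\tanh(t_e/2)}\ge\frac{J_e}{2t_e}.
$$

So (3) holds with $w_e=2J_et_e$ within $D$ and $w_{\partial x}=2$. ∎

**Proof of Lemma 2.** Fix the revealed values and restrict $H,P,Q$ to $W$. The ellipticity conditions are preserved. Put $R=W\setminus S$. Let $e^{-H_S}$ be the density of $X_S$, fix $z\in\mathbb R^S$, and put $M=\nabla^2H_S(z)$. With expectations under the law $\nu$ of $X_R$ given $X_S=z$,

$$
M_{xy}=\mathbb E\,\partial_x\partial_yH-\mathrm{Cov}(\partial_xH,\partial_yH).
$$

*A variational formula.* For vector fields $\zeta,\zeta'$ in the Sobolev space $H^1(\nu;\mathbb R^W)$, with first derivatives taken in the variables of $R$, define

$$
\mathcal B(\zeta,\zeta')=\mathbb E\Big[\sum_{a\in W}\nabla\zeta_a\cdot\nabla\zeta'_a+\sum_{a,b\in W}\partial_a\partial_bH\,\zeta_a\zeta'_b\Big].
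$$

We use the representation of Helffer and Sjöstrand (1994), valid for a smooth potential whose Hessian is bounded and uniformly positive. For smooth $F$ with bounded gradient, let $\zeta^F$ be the unique field supported on $R$ such that $\mathcal B(\zeta^F,\zeta')=\mathbb E[\nabla F\cdot\zeta']$ for all $\zeta'$ supported on $R$. Then $\mathrm{Cov}(F,F')=\mathbb E[\zeta^F\cdot\nabla F']$ for every $F'$ of the same kind.

For $f\in\mathbb R^S$, take $F=\sum_yf_y\partial_yH$. Let $\zeta[f]$ equal $f$ on $S$ and $-\zeta^F$ on $R$. This field is $\mathcal B$-orthogonal to all fields supported on $R$, and the covariance formula gives

$$
\mathcal B(\zeta[f],\zeta')=f'^\top Mf\quad\text{whenever $\zeta'$ equals the constant $f'$ on }S.\tag{6}
$$

Thus $f^\top Mf$ is the minimum of $\mathcal B(\zeta,\zeta)$ over fields equal to $f$ on $S$. Let $\bar P$ be the Schur complement of $P$ onto $S$, so that $f^\top\bar Pf$ is the minimum of $g^\top Pg$ over vectors extending $f$. Dropping the gradient term gives $M\succeq\bar P$. Testing with constant fields gives $M\preceq\lambda\bar P$.

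*Off-diagonal decay.* Let $x\ne y$ lie in $S$. If they lie in different components of the network on $W$, then $H$ splits as a sum and $M_{xy}=0$. Otherwise take $\varphi$ from Lemma 3 on their component, and set it to zero elsewhere. Inequality (2) then holds on all of $W$.

Put $\beta=\lambda^{-1/2}$, $\zeta=\zeta[f]$ and $\psi=e^{\beta\varphi}\zeta$. The gradient term of $\mathcal B(\zeta,e^{2\beta\varphi}\zeta)$ is nonnegative. Symmetrising the other term, and using $\psi^\top P\psi\ge\mathcal E(|\psi|)$, gives

$$
\begin{aligned}
\mathcal B(\zeta,e^{2\beta\varphi}\zeta)&\ge\mathbb E\sum_{a,b}\partial_a\partial_bH\,\psi_a\psi_b\cosh\big(\beta(\varphi_a-\varphi_b)\big)\\
&\ge\mathbb E\Big[\mathcal E(|\psi|)-2\lambda\sum_{e=ab}c_e(\cosh\beta t_e-1)|\psi_a\psi_b|\Big]\ge0.
\end{aligned}
$$

The last step uses $\cosh\beta t-1\le\beta^2(\cosh t-1)$ and (2). Take $f=e^{-\beta\varphi}g$ with $g$ supported on $\{x,y\}$. By (6),

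$$
M_{xx}g_x^2+M_{yy}g_y^2+2M_{xy}\cosh\big(\beta d_W(x,y)\big)g_xg_y\ge0
$$

for all $g$. Hence $|M_{xy}|\le2e^{-\beta\Delta}\sqrt{M_{xx}M_{yy}}$.

*Total correlation.* Rescale the coordinates of $S$ so that $\bar P$ has unit diagonal. This leaves $\mathrm{TC}$ unchanged. At every $z$ we now have $1\le M_{xx}\le\lambda$ and $|M_{xy}|\le\delta$, so $M\succeq I/2$. By the Brascamp–Lieb inequality, each coordinate of $X_S$ has variance at most 2.

Let $\bar z$ be the mean of $X_S$. Consider the product law with potential $\tilde H(z)=\sum_xH_S\big(\bar z+(z_x-\bar z_x)\mathbf e_x\big)$, where $\mathbf e_x$ is a coordinate vector. Its Hessian is at least $I$, and

$$
|\partial_xH_S(z)-\partial_x\tilde H(z)|\le\delta\sum_{y\ne x}|z_y-\bar z_y|.
$$

Total correlation is the least divergence from a product law. The Bakry–Émery logarithmic Sobolev inequality for $\tilde H$ therefore gives

$$
\mathrm{TC}\le\tfrac12\,\mathbb E\,|\nabla H_S(X_S)-\nabla\tilde H(X_S)|^2\le\delta^2N^2|S|.\qquad∎
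$$

## C Screening

**Proof of Lemma 4.** Whenever a path's remaining partners in $\Omega$ have probability below $p/4$, delete all its pairs. Repeat this for both coordinates until it stops. The deletions for each coordinate remove probability at most $p/4$. The remaining set has probability at least $p/2$, and each path in it has partners of probability at least $p/4$.

Write $\gamma^i$ as a step function of a uniform variable $s_i\in[0,1]$. The remaining pairs form a set $\Omega'\subseteq[0,1]^2$ of area at least $p/2$. Its nonempty horizontal and vertical sections have length at least $p/4$. A section fixes one path. Order its points by the position of their designated vertex along that path, breaking ties by the free coordinate.

Start a Markov chain at a uniform point $\sigma_0\in\Omega'$, and let $i_0,i_1,\dots$ alternate between 1 and 2. For $k=0,\dots,m$, move from $\sigma_k$ to $\sigma_{k+1}$ as follows:

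1. Keep coordinate $i_k$.
2. Cut the corresponding section into $2^{m-k}$ consecutive pieces of equal length.
3. Resample the other coordinate uniformly in its current piece.

Each move preserves the uniform law on $\Omega'$.

Let $v_k$ be the designated vertex of $\sigma_k$ for $k\le m+1$, and let $v_{m+2}=\partial$. For $0\le k\le m+1$, both $v_k$ and $v_{k+1}$ lie on path $i_k$ of $\sigma_k$. Let $\theta_k(e)$ be the probability, given $\sigma_0$, that $e$ lies on the segment between them. Fix $k$, and write $J,w$ for $J^{i_k},w^{i_k}$. We bound $\theta_k(e)$ in two ways.

*On average.* Coordinate $i_k$ of $\sigma_k$ has density at most $2/p$, so its path contains $e$ with probability at most $2J_e/p$. For $k\le m$, at most one piece of its section has designated vertices on both sides of $e$. Hence

$$
\mathbb E\,\theta_k(e)\le(2/p)\,2^{k-m}J_e.
$$

For $k=m+1$, the density bound alone gives this inequality.

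*Pointwise.* For $k\ge1$, coordinate $i_k$ was resampled in the previous move, within a piece of length at least $(p/4)2^{k-1-m}$. Hence

$$
\theta_k(e)\le(8/p)\,2^{m-k}J_e.
$$

This also holds for $k=0$, since $\theta_0(e)\le1$ and $\theta_0(e)=0$ unless $J_e\ge2^{-m}$.

The scale cancels in the product of the two bounds:

$$
\mathbb E\,\theta_k(e)^2\le16J_e^2/p^2.
$$

So $R_k=\big(\sum_e\theta_k(e)^2w_e/J_e^2\big)^{1/2}$ has mean at most $4\sqrt\Lambda/p$. Choose $\sigma_0$ with $\sum_kR_k\le4(m+2)\sqrt\Lambda/p$. Telescope $f$ along the segments from $v_0$ to $\partial$, take the expectation given $\sigma_0$, and apply Cauchy–Schwarz. This gives

$$
|f(v_0)|\le\sum_{k=0}^{m+1}\sum_e\theta_k(e)|\nabla_ef|\le\|f\|\sum_{k=0}^{m+1}R_k.\qquad∎
$$

**Proof of Lemma 5.** Let $u,u'$ and $\gamma,\gamma'$ be the functions and flow lines of the two pairs. Put $U=u+u'$ and $\|f\|^2=\mathcal E(Uf)$. Since $U\ge u>0$ and $QU\ge Qu\ge0$, identity (5) gives $\mathcal E(uf)\le\|f\|^2$. The same holds for $u'$. By Lemma 3, both lines satisfy the energy hypotheses of Lemma 4.

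Next we compare $u$ and $u'$ along the lines. Telescoping $f=u'/u$ from $\partial$, and applying Cauchy–Schwarz and (3), gives

$$
\mathbb E\max_{a\in\gamma\cap D}\frac{u'_a}{u_a}\le\sum_eJ_e|\nabla_ef|\le\sqrt{\Lambda\,\mathcal E(u')}\le\Lambda.
$$

This maximum exceeds $8\Lambda/p$ with probability at most $p/8$. The line $\gamma$ uses an edge with $J_e<2^{-m}$ with probability at most $N^22^{-m}\le p/8$. The same bounds hold with the pairs exchanged.

With probability at least $p/2$, the lines meet in $D$ and none of these four events occurs. Designate a meeting vertex in $D$ for each such outcome, and let $v$ be the vertex supplied by Lemma 4. The function $f_a=\Sigma_{av}/U_a$ has $\|f\|=\sqrt{\Sigma_{vv}}$, so

$$
\frac{U_v}{\sqrt{\Sigma_{vv}}}\ge\frac p{8(m+2)\sqrt\Lambda}.
$$

Since $v$ lies on both lines, $U_v\le(9\Lambda/p)\min(u_v,u'_v)$. Thus both $u_v$ and $u'_v$ are at least $\eta\sqrt{\Sigma_{vv}}$. ∎

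**Proof of Lemma 6.** The set $B$ lies in one component of the network on $D$, and we restrict to that component.

*Flow lines meet.* Subdivide each edge $ij$ of $K_h$ twice, into a path $i,(i,j),(j,i),j$. Map the vertices of this graph to independent uniform points of $B$. Given the map, draw for each edge an independent flow line between the images of its ends, and omit $\partial$.

Suppose that all edges without a common end receive disjoint lines. Let $B_i$ be the union of the lines of the edges at $i$. These sets are connected and pairwise disjoint. The middle line for $ij$ meets $B_i$ and $B_j$, and avoids all other sets $B_k$ and all other middle lines. It contains a path from $B_i$ to $B_j$ whose interior avoids both. This gives a $K_h$ minor, a contradiction.

So the lines of some two edges without a common end always meet. There are at most $2h^4$ such choices, and each involves four independent endpoints. Hence the lines of two independent uniform pairs from $B^2$ meet with probability at least $2p$.

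By averaging, there are a pair $\omega_0$ and a set $\mathcal G\subseteq B^2$ of density at least $p$ such that the line of each $\omega\in\mathcal G$ meets that of $\omega_0$ with probability at least $p$. Lemma 5 gives a vertex $v_\omega$ with share at least $\eta^2$ in both $\omega$ and $\omega_0$.

*The vertices $v_\omega$ are correlated.* Let $\omega,\omega'$ be independent and uniform in $\mathcal G$. Let $u$ be the function of $\omega_0$, and put $g=\mathbb E\big[\mathbf e_{v_\omega}/\sqrt{\Sigma_{v_\omega v_\omega}}\big]$. Then $g^\top u\ge\eta$, and Cauchy–Schwarz gives

$$
\eta^2\le\mathcal E(u)\,g^\top\Sigma g\le\Lambda\,\mathbb E\,\rho(v_\omega,v_{\omega'}).
$$

So some vertex $v$ has $\mathbb E\,\rho(v,v_\omega)\ge\eta^2/\Lambda$. Two applications of the triangle inequality give

$$
b_\omega(v)\ge\rho(v,v_\omega)^2\,b_\omega(v_\omega)\ge\eta^2\rho(v,v_\omega)^2.
$$

By Jensen's inequality, the average of $b_\omega(v)$ over $\mathcal G$ is at least $\eta^6/\Lambda^2$. Multiplying by the density of $\mathcal G$ finishes the proof. ∎

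**Proof of Theorem 2.** We may assume that $A$ is nonempty and $h\le N+1$. Put $\alpha=\alpha(2L)$, so that $1/\alpha\le Ch^{52}L^{11}\log^6N$. Revealing a vertex lowers variances as well as covariances. A random first stage makes the effect on variances small.

*Random stage.* Put $s=\alpha/64$, and let $Z$ consist of $k=\lceil s^{-1}\log(2N/s)\rceil$ independent uniform points of $A$. Run the chain of Lemma 1 in $D$ from $v$. To visit more than $s|A|$ vertices of $A$ before hitting $Z$, it needs $Z$ to miss the first $\lceil s|A|\rceil$ distinct vertices of $A$ on its trajectory. For a fixed trajectory this has probability at most $e^{-sk}\le s/(2N)$.

Sum over $v$ and apply Markov's inequality. With probability at least $1/2$ over $Z$, the chain makes that many visits with probability at most $s$, for every starting vertex. For such a $Z$, (4) gives

$$
\frac1{|A|}\sum_{x\in A}\rho_{D\setminus Z}(x,v)^2\le2s=\frac\alpha{32}\qquad\text{for all }v.\tag{7}
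$$

Fix $Z$ satisfying (7). The inequality persists as $Z$ grows.

*Greedy stage.* Write $\rho,d$ for the kernel and distance on the current set $D\setminus Z$, and put

$$
\Phi=\frac1{|A|^2}\sum_{x,y\in A}\min\{d(x,y),\,2L+1\}.
$$

If the conclusion fails, some ball of radius $L$ contains a set $B$ of more than $|A|/2$ points of $A$. Its diameter is at most $2L$. Add to $Z$ the vertex $v$ that Lemma 6 gives for $B$, and let $\rho',d'$ be the new kernel and distance. We claim that, for $x,y\in B$,

$$
\min\{1,\,d'(x,y)-d(x,y)\}\ge b_{xy}(v)-2\rho(x,v)^2-2\rho(y,v)^2.\tag{8}
$$

If either squared correlation exceeds $1/2$, the right side is negative and the claim follows from $d'\ge d$. Otherwise Gaussian conditioning gives

$$
\rho'(x,y)=\frac{\rho(x,y)\,(1-b_{xy}(v))}{\sqrt{(1-\rho(x,v)^2)(1-\rho(y,v)^2)}}.
$$

The claim then follows from $b\le1$, from $-\log(1-b)\ge b$, and from $-\frac12\log(1-r)\le r$ for $r\le1/2$.

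The term of $\Phi$ for a pair in $B$ grows by at least the left side of (8), and no term decreases. By Lemma 6 and (7), $\Phi$ grows by at least $\alpha/4-4\alpha/32=\alpha/8$. The stage therefore ends after at most $8(2L+1)/\alpha$ additions. In total, $|Z|\le k+8(2L+1)/\alpha\le Ch^{52}L^{12}\log^7N$. ∎

## D The Schedule

**Proof of Theorem 1.** Put

$$
\Delta=\sqrt\lambda\,\log(4\lambda N^2/\varepsilon),\qquad\ell=\lfloor\log_2N\rfloor+1,\qquad L=4\ell^3\Delta,\qquad s_j=(\ell-j)\Delta.
$$

Let $K$ be the bound of Theorem 2 for this $L$. We construct a schedule in which the coordinates of each step are at distance at least $\Delta$ at that step's state. Lemma 2 then applies with $\delta=\varepsilon/(2N^2)$, and the total cost is at most $\delta^2N^3\le\varepsilon$ for every $\lambda$-elliptic law.

The schedule consists of passes. Each pass has levels $j=0,\dots,\ell-1$ and reveals at least half of the masked coordinates. Write $W$ for the current masked set. At the start of level $j$ we hold disjoint nonempty *groups* $A\subseteq W$ such that:

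- each group has at most $N/2^j$ members;
- distinct groups are at $d_W$-distance at least $2s_j+\Delta$.

At level 0 the only group is $W$.

*Revealing.* For each group put $D_A=\{v\in W:d_W(v,A)\le s_j\}$. These neighbourhoods are at distance at least $\Delta$ from one another. Apply Theorem 2 to $A\subseteq D_A$ to obtain $Z_A\subseteq D_A$. This uses the kernel of the state at which only $D_A$ is masked, a state the decoder need not visit.

Reveal the sets $Z_A$ in at most $K$ steps, taking at most one vertex from each per step. Distances only grow, so every step is $\Delta$-separated. Let $W'$ be the new masked set.

*Splitting.* Fix a group $A$. Put $D'=D_A\setminus Z_A\subseteq W'$ and $r=2\ell\Delta$. Pick a remaining point of $A\setminus Z_A$, and let $B_i$ be the set of remaining points within $d_{D'}$-distance $ir$ of it. Take the least $i\ge0$ with

$$
|B_{i+1}|\le\Big(1+\frac1{2\ell}\Big)|B_i|.
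$$

Make $B_i$ a new group, set $B_{i+1}\setminus B_i$ aside for this pass, and repeat on the points outside $B_{i+1}$.

Since $(1+\frac1{2\ell})^{2\ell^2}\ge2^\ell>N$, we have $i<2\ell^2$. Each new group thus has radius at most $L$, and Theorem 2 bounds its size by $|A|/2$. At most $|A|/(2\ell)$ points are set aside.

*Separation at the actual state.* Let $x,y$ lie in different new groups formed from $A$. Then $d_{D'}(x,y)>r\ge2s_j$. Every $z\in W'\setminus D'$ lies outside $D_A$, so its $d_{W'}$-distances from $x$ and $y$ exceed $s_j$. Lemma 1(3) gives

$$
\rho_{W'}(x,y)\le Ne^{-2s_j}.
$$

As $\Delta\ge\log N$, this yields $d_{W'}(x,y)\ge2s_j-\Delta=2s_{j+1}+\Delta$. Groups with different parents keep their earlier separation. Both properties therefore hold at level $j+1$.

*Counting.* No group remains after $\ell$ levels, since $N/2^\ell<1$. Each coordinate masked at the start of the pass has been revealed or set aside, and at most half have been set aside. So $\ell$ passes suffice, and the number of steps is at most

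$$
\ell^2K\le Ch^{52}\Delta^{12}\log^{45}N\le Ch^{52}\lambda^6\log^{57}(\lambda N/\varepsilon).
$$

*Computation.* Every choice above can be made from kernel values. In Theorem 2, resample the first stage until (7) holds, which takes at most two trials on average. Then choose each greedy vertex by maximising its average share. There are at most $N\ell^2$ groups in all, each with at most $N$ greedy additions. Each trial, addition or split reads at most $N^2$ kernel values. ∎

## E Lower Bounds and Homogeneous Fields

### E.1 Clique minors

**Proof of Theorem 3.** Put $T=\lfloor\frac1{23}\min\{h,\sqrt{h/\varepsilon}\}\rfloor$. We may assume $T\ge1$. Put $m=2T$.

*One block.* Let $Y\in\mathbb R^m$ be the free field with energy

$$
\frac12\sum_iy_i^2+\frac1{2m}\sum_{i<j}(y_i-y_j)^2.
$$

Its covariance is $I+\mathbf 1\mathbf 1^\top/m$. After $r$ coordinates are revealed, the others have covariance $I+a\mathbf 1\mathbf 1^\top$ with $a=1/(m+r)$. A step of $s$ coordinates has $sa\le1$ and costs

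$$
\frac12\log\frac{(1+a)^s}{1+sa}\ge\frac12\log\Big(1+\frac{s(s-1)a^2}4\Big)\ge\frac{s(s-1)}{64m^2}.
$$

Over at most $T$ steps, $\sum_ts_t(s_t-1)\ge m^2/T-m=m^2/(2T)$. The block therefore costs at least $1/(128T)$. A product of $\lfloor h/m\rfloor\ge h/(4T)$ blocks costs at least $h/(512T^2)>\varepsilon$ under every such schedule.

*Embedding in $G$.* Assign to each coordinate $i$ of this product its own branch set $B_i$ of the minor. Define an energy on $G$ as the sum of the following terms:

- $f_v^2/(2|B_i|)$ for each $v\in B_i$, and $f_v^2$ for each vertex outside these sets;
- $|\nabla_ef|^2/(2m)$ on one edge between $B_i$ and $B_j$, for each $i<j$ in a common block;
- $\tau|\nabla_ef|^2$ on each edge inside one of the sets $B_i$.

This is a network. As $\tau\to\infty$, the matrix $\Sigma^W$ converges to the covariance of the Gaussian with the first two kinds of terms, restricted to functions that vanish off $W$ and are constant on each $B_i$. On the branch sets contained in $W$, this is the covariance of the product of blocks given the coordinates of all other branch sets.

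Given a schedule on $G$, choose in each $B_i$ a representative that is revealed earliest. The cost of a step is at least the total correlation of the representatives in it. The sum of these lower bounds converges to the cost of a schedule for the product of blocks. There are finitely many schedules, so for large $\tau$ all those with at most $T$ steps cost more than $\varepsilon$. ∎

### E.2 The torus

**Proof of Theorem 4.** Put $z=1-n^{-2}$. A step costs $\frac12\big(\sum_{x\in S}\log\Sigma^W_{xx}-\log\det\Sigma^W_{SS}\big)$. We also have

$$
\det\Sigma^W_{SS}=\frac{\det Q_{W\setminus S,W\setminus S}}{\det Q_{WW}},\qquad-\log\det Q_{WW}=\sum_{k\ge1}\frac{z^k}k\operatorname{tr}\big((\Pi_{WW})^k\big).
$$

So $\log\det\Sigma^W_{SS}$ is the weight of the closed walks in $W$ that meet $S$. A walk contributes only at the first step that meets it. Let $n(\gamma)$ be the number of distinct vertices of $\gamma$ in that step, and let $\Pi(\gamma)$ be the product of its transition probabilities. Summing over rooted closed walks gives

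$$
\text{cost}=\frac12\sum_{k\ge1}\frac{z^k}k\sum_{|\gamma|=k}\Pi(\gamma)\,\big(n(\gamma)-1\big).\tag{9}
$$

*Dimension two.* By (4), masked coordinates joined by a masked path are dependent. Theorem 1 of Tsui et al. then identifies $T_0$ with the treedepth. The torus contains the $n\times n$ grid, whose treedepth exceeds $n$.

The walks of length two in (9) charge a constant for each edge whose ends share a step. Under a random order with widths $k_t$, this happens with probability

$$
\frac{\sum_tk_t(k_t-1)}{N(N-1)}\ge\frac{N/T-1}{N-1}.
$$

Summing over the $2N$ edges gives the bound for random orders.

For the upper bound, reveal the origin first. Suppose that the sublattice $s\mathbb Z^2$ is revealed, where $s\ge2$ is a power of two. Effective resistances in an $s\times s$ box are at most $C\log s$. Summing over boxes gives $\sum_af_a^2\le Cs^2\log N\,\mathcal E(f)$ for every $f$ that vanishes on the sublattice. At this and all later states, the spectrum of $Q_{WW}$ lies in $[\epsilon_s,1]$, where $\epsilon_s=c/(s^2\log N)$.

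Polynomial approximation of $1/x$ on this interval (Demko et al., 1984) gives

$$
\Sigma^W_{xy}\le C\epsilon_s^{-1}e^{-c\sqrt{\epsilon_s}\,|x-y|},
$$

where $|x-y|$ is the graph distance. Also $\Sigma^W_{xx}\ge1$. Let $r$ be a power of two of order $\sqrt{\log N}\log(N/\varepsilon)$, with a sufficiently large constant. Points at graph distance at least $rs$ then have $d_W\ge\log(4N^2/\varepsilon)$.

Reveal the rest of $(s/2)\mathbb Z^2$ one residue class modulo $\min(rs,n)$ at a time. This takes at most $4r^2$ steps. There are $\log_2n$ scales, and Lemma 2 bounds the total cost by $\varepsilon$.

*Dimension three.* We use the standard estimates, valid for $1\le i\le4n^2$ (Lawler and Limic, 2010):

$$
\Pi^i(a,b)\le Ci^{-3/2},\qquad\Pi^i(a,b)\ge ci^{-3/2}\ \text{ if }|a-b|\le\sqrt i,\qquad\sum_{0\le k\le4n^2}\Pi^k(a,b)\le\frac C{1+|a-b|}.
$$

Fix a schedule with $T$ steps and refine it to a total order. Let $v(\gamma)$ be the vertex of a walk that comes first in this order. Put $s=\lfloor N^{1/4}\rfloor$ and fix $j\in[s^2,2s^2]$. Draw a closed walk $\gamma$ of length $2j$ with probability proportional to $\Pi(\gamma)$, and put $a=\gamma_0$ and $b=\gamma_j$.

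Given $a,b$, the first half and the reversed second half are independent bridges with the same law. Let $q$ be the conditional law of $v(\cdot)$ for such a bridge. The first vertices of the two halves lie in the same step with probability at least $1/T$, and coincide with probability $\sum_vq_v^2$. Hence

$$
\Pr\big(n(\gamma)\ge2\mid a,b\big)\ge\frac1T-\sum_vq_v^2.\tag{10}
$$

The event $|a-b|\le s$ has probability at least $c$. On this event, bounding $q_v$ by the expected number of visits to $v$ gives

$$
q_v\le\sum_{i=0}^j\frac{\Pi^i(a,v)\Pi^{j-i}(v,b)}{\Pi^j(a,b)}\le\frac C{1+|v-a|}+\frac C{1+|v-b|}.\tag{11}
$$

We next show that $q$ puts little mass near $a$. Let $r\ge1$. From any start, an unconditioned walk of $j$ steps spends expected time at most $Cr^2$ in any ball of radius $2r$. By the Markov property, this time has an exponential tail on the scale $r^2$. The time spent in a ball of radius $r$ is at most the time spent, after the first entry, within $2r$ of the entry point. A union bound over entry times shows that the largest occupation time of any ball of radius $r$ has mean at most $Cr^2\log s$.

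Each half of $\gamma$ has density at most $C$ with respect to the unconditioned walk, so the same bound holds for $\gamma$. Rotating the root changes neither the law of $\gamma$ nor $v(\gamma)$. Therefore

$$
\Pr\big(|v(\gamma)-a|\le r\big)\le Cr^2\log s/s^2.
$$

If the first vertices of both halves lie in the ball $B(a,r)$, so does $v(\gamma)$. Thus $\mathbb E[q(B(a,r))^2]$ obeys the same bound, and

$$
\mathbb E\,q(B(a,r))\le Cr\sqrt{\log s}\,/s.
$$

Sum over dyadic $r\le s$, and bound the contribution of more distant vertices by $C/s$. This gives

$$
\mathbb E\sum_v\frac{q_v}{1+|v-a|}\le\frac{C\log^{3/2}s}s.
$$

The same holds for $b$ by symmetry. Combining this with (10) and (11),

$$
\Pr\big(n(\gamma)\ge2\big)\ge\frac cT-\frac{C\log^{3/2}s}s.
$$

Suppose $T\le c's/\log^{3/2}s$ for a small enough constant $c'$. Then this probability is at least $c/(2T)$. For each $j\in[s^2,2s^2]$ we have $\operatorname{tr}\Pi^{2j}\ge cN/s^3$ and $z^{2j}\ge c$. Summing these terms of (9) bounds the cost below by

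$$
\frac{cN}{s^3T}\ge\frac{cs}T\ge c\log^{3/2}s.
$$

This exceeds 1 for large $n$. Decreasing the constant in the theorem covers the remaining values of $n$. ∎
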